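# A short proof of the Hölder sensitivity bound for semidefinite programs, with a corrected exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a feasible semidefinite program (SDP) of order $n$ with a finite optimal value, zero duality gap and no dual optimal solution. Cheung and Wolkowicz stated that a small right-hand side perturbation of norm $\epsilon$ raises the optimal value by $O(\epsilon^{1/2^d})$, where $d$ is the degree of singularity of the constraint. This statement is false, already for $d=2$. We prove it with $d$ replaced by the degree $\bar d\le n-1$ of the constraint compressed to the minimal face of the dual, and we show that the new exponent can be attained. The original exponent is recovered if the dual is strictly feasible or if $d\le1$. The proof needs no error bound theorem: it uses Slater's duality theorem and one completion of the square. For a nonzero duality gap, we determine the limit of the optimal value along each feasible perturbation direction. The limit is the dual value along strictly feasible directions, but in other directions the jump can be less than half the gap.

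## 1 Introduction

We study how much the optimal value of an SDP can increase under a small right-hand side perturbation when strong duality fails. For a feasible SDP with finite value, the main result of Cheung and Wolkowicz [2, (1.1)] makes two assertions.

- *Case 1: nonzero duality gap* [2, Theorem 4.6]. A short step in any feasible perturbation direction raises the value by at least half the gap.

- *Case 2: zero duality gap, no dual attainment* [2, Theorem 4.10]. A small perturbation $S$ raises the value by at most $\kappa\|S\|^{1/2^d}$, where $d$ is the degree of singularity of the constraint.

**Neither assertion holds in this generality** (Examples 2.3 and 2.4), so the theorem cannot be proved as printed. We give short proofs of corrected statements. Case 1 needs a condition on the direction. In Case 2 we keep the hypotheses, but the degree must be computed after the dual has been restricted to its minimal face.

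The argument in [2], the only one for Case 2 that we know of, rests on the error bound of Sturm [11] for linear matrix inequalities (LMIs). Lourenço [4] extended that bound to other cones, and Nishijima, Li and Lourenço [6] made its constants explicit. Our argument is closer to work on recovering solutions after the facial reduction of Borwein and Wolkowicz [1]. Permenter and Parrilo [8, Section 5] add multiples of the reducing certificates to a solution of the reduced dual. Lourenço, Muramatsu and Tsuchiya [5, Section 6] use reducing directions and an interior point to construct nearly optimal solutions when the value is unattained. We borrow this construction and estimate the norm of its output. The repeated squaring in our estimate is the dual counterpart of the repeated square roots in [11]. It also occurs in the work of Pataki and Touzov [7] on solutions of exponential size.

In Case 1, convergence to the dual value under definite perturbations follows from Duffin's asymptotic duality [3]; see Tsuchiya, Lourenço, Muramatsu and Okuno [12, Theorem 3]. Strictly feasible directions are treated in [2, Proposition 4.4].

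### 1.1 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product and the Frobenius norm, and let $\mathcal R(\cdot)$ denote the range. Given $b\in\mathbb R^m$, $C\in\mathbb S^n$ and a linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$, set

$$v_{\rm P}:=\sup_y\{b^Ty:\ C-\mathcal A^*y\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf_X\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\tag{D}$$

where $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The following assumption is in force throughout.

**Assumption 1.1** *(P) is feasible and $v_{\rm P}$ is finite.*

For $S\in\mathbb S^n$, the perturbed problem is

$$\operatorname{val}(S):=\sup_y\{b^Ty:\ C-\mathcal A^*y\succeq S\}.\tag{P$_S$}$$

A *slack* of (P$_S$) is a positive semidefinite matrix of the form $C-\mathcal A^*y-S$. The problem is *strictly feasible*, or satisfies the *Slater condition*, if it has a positive definite slack. The same terms apply to (D) if it has a positive definite feasible point.

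If $X$ is feasible for (D), then its inner product with any slack is nonnegative. This is weak duality:

$$\operatorname{val}(S)\le\langle C-S,X\rangle\le\langle C,X\rangle+\|X\|\,\|S\|.\tag{1.1}$$

In particular, if $v_{\rm D}=v_{\rm P}$ and $v_{\rm D}$ is attained, then $\operatorname{val}(S)-v_{\rm P}\le\kappa\|S\|$ for a constant $\kappa$. In the remaining cases we prove the following.

- If $v_{\rm P}<v_{\rm D}$ and (P$_S$) is strictly feasible, then
$$\operatorname{val}(\epsilon S)-v_{\rm P}\ge\tfrac12(v_{\rm D}-v_{\rm P})\quad\text{for all small }\epsilon>0.\tag{1.2}$$

- If $v_{\rm P}=v_{\rm D}$ and $v_{\rm D}$ is unattained, then there is a constant $\kappa$ such that
$$\operatorname{val}(S)-v_{\rm P}\le\kappa\|S\|^{1/2^{\bar d}}\quad\text{whenever }\|S\|\le1.\tag{1.3}$$

Here $\bar d\in\{1,\dots,n-1\}$ is the degree defined in Section 4.3. As in [2], the estimates are one-sided.

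### 1.2 Main contributions

The main contribution is the proof of (1.3). The argument in [2] takes an optimal slack of the perturbed problem, bounds its distance to the original slacks by Sturm's theorem, and then controls its norm. We need none of these steps. We construct dual feasible points with objective error $O(\delta)$ and norm $O(\delta^{1-2^{\bar d}})$ and insert them into (1.1). The whole argument consists of Lemma 3.1, Proposition 4.2 and the first paragraph of the proof of Theorem 4.3. The only theorem we quote is Slater's.

The exponent printed in [2] follows whenever $\bar d\le d$. This covers every problem with a strictly feasible dual and every problem with $d\le1$. For general problems no positive exponent depending only on $d$ is valid.

We also find $\lim_{\epsilon\downarrow0}\operatorname{val}(\epsilon S)$ for every feasible perturbation $S$, and (1.2) is a consequence.

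### 1.3 Outline

Section 2 contains the background and the two counterexamples. Section 3 proves the one estimate we need, and Section 4 proves the main results. Appendix A compares our definition of the degree of singularity with that of [2].

## 2 Duality and facial reduction

### 2.1 Faces and Slater's theorem

For a subspace $V\subseteq\mathbb R^n$, write $X\succeq_VY$ if $x^T(X-Y)x\ge0$ for all $x\in V$. The faces of the positive semidefinite cone are the sets

$$\mathcal K(V):=\{Z\succeq0:\ \mathcal R(Z)\subseteq V\}.$$

The relative interior of $\mathcal K(V)$ consists of its elements with range $V$, and its dual cone is $\{X:X\succeq_V0\}$.

For $Z,Z'\succeq0$ we have $\mathcal R(Z+Z')=\mathcal R(Z)+\mathcal R(Z')$. Hence, in a convex set of positive semidefinite matrices, the range of an element of maximum rank contains the ranges of all the others.

We use the textbook duality theorem in the following form.

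**Theorem 2.1 (Slater; see [10, Corollary 31.2.1])** *Let $G\in\mathbb S^n$, and suppose that $G-\mathcal A^*y$ is positive semidefinite with range $V$ for some $y$. Then*

$$\sup_y\{b^Ty:\ G-\mathcal A^*y\in\mathcal K(V)\}=\inf_X\{\langle G,X\rangle:\ \mathcal A(X)=b,\ X\succeq_V0\},$$

*and the infimum is attained if it is finite.*

### 2.2 Facial reduction and degree of singularity

Let $\mathcal L:=\operatorname{span}(\{C\}\cup\mathcal R(\mathcal A^*))$. Thus $D\in\mathcal L^\perp$ means that $\mathcal A(D)=0$ and $\langle C,D\rangle=0$.

**Definition 2.2** *Matrices $D_1,\dots,D_k\in\mathcal L^\perp$ form a* reducing sequence *for (P) if, with $V_0:=\mathbb R^n$,*

$$D_j\succeq_{V_{j-1}}0,\qquad V_j:=\{x\in V_{j-1}:\ x^TD_jx=0\}\qquad(j=1,\dots,k),$$

*and some slack of (P) has range $V_k$. The* degree of singularity *$d=\mathrm d(\mathcal A,C)$ is the least length $k\ge0$ of a reducing sequence.*

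Each $V_j$ is a subspace, being the kernel of a semidefinite form on $V_{j-1}$. Every slack of (P) is orthogonal to every $D_j$, so by induction it lies in each $\mathcal K(V_j)$.

We recall why reducing sequences exist. Suppose that all slacks lie in $\mathcal K(V)$ and none has range $V$. Let $\Pi$ be the orthogonal projector onto $V$. Then

$$\sup_{y,t}\{t:\ C-\mathcal A^*y-t\Pi\in\mathcal K(V)\}=0,$$

and a feasible $y$ with $t=-1$ gives a matrix of range $V$. Theorem 2.1, in the variables $(y,t)$, yields $D\in\mathcal L^\perp$ with $D\succeq_V0$ and $\langle\Pi,D\rangle=1$. This $D$ reduces $V$ to a proper subspace, so repeating the step produces a reducing sequence. Counting dimensions gives

$$d\le n-1\quad\text{if (P) has a nonzero slack.}\tag{2.1}$$

### 2.3 Examples

**Example 2.3 (A jump of less than half the gap.)** For $\alpha>0$, consider the following version of an example of Ramana [9]:

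$$\sup\left\{y_2:\ [\alpha-y_2]\oplus\begin{bmatrix}y_1&y_2\\y_2&0\end{bmatrix}\succeq0\right\}.$$

The zero in the corner forces $y_2=0$, so $v_{\rm P}=0$. The dual minimizes $\alpha X_{11}$ subject to $X_{22}=0$, $X_{11}-2X_{23}=1$ and $X\succeq0$, so $v_{\rm D}=\alpha$. If the corner entry is raised to any $\epsilon>0$, the primal value becomes $\alpha$.

Take the direct sum of two independent copies, with $\alpha=1$ and $\alpha=3$, and add their objectives. The duality gap is $4$. Let $S$ have entry $-1$ at the corner of the first copy and zeros elsewhere. Then $\operatorname{val}(\epsilon S)-v_{\rm P}=1<2$ for all $\epsilon>0$, contrary to [2, Theorem 4.6].

The proof of that theorem replaces membership in a face by semidefiniteness of a principal block [2, (4.3)]. This loses the equations that make the other blocks vanish.

**Example 2.4 (Degree two, but an arbitrarily small exponent.)** Fix $p\ge2$. The variables are $y_1,\dots,y_p$ and $z$. Put $y_{p+1}:=0$ and $s:=y_2+\dots+y_p$, and maximize $y_1$ subject to

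$$Z(y,z):=\begin{bmatrix}z&s\\s&0\end{bmatrix}\oplus\bigoplus_{j=1}^p\begin{bmatrix}1&y_j\\y_j&y_{j+1}\end{bmatrix}\succeq0.\tag{2.2}$$

The last $p$ blocks form a chain of the kind used by Khachiyan (see [7]) and Sturm [11]. The first block shortens facial reduction, but it places no restriction on $y$ once its corner entry is positive.

Number the blocks $0,\dots,p$, and let $f_j,g_j$ be the first and second coordinate vectors of block $j$. The feasible points are those with $y=0$ and $z\ge0$. Thus $v_{\rm P}=0$, and the largest range of a slack is $F:=\operatorname{span}\{f_0,\dots,f_p\}$.

*The degree of singularity is $2$.* The matrices

$$D_1:=g_0g_0^T+g_pg_p^T,\qquad D_2:=\sum_{j=1}^{p-1}g_jg_j^T-\tfrac12(f_0g_0^T+g_0f_0^T)$$

are orthogonal to $Z(y,z)$ for all $(y,z)$. They give $V_1=\{g_0,g_p\}^\perp$ and $V_2=F$, so $d\le2$.

Conversely, let $D\succeq0$ satisfy $\langle D,Z(y,z)\rangle\equiv0$. The constant term and the coefficient of $z$ show that $Df_j=0$ for all $j$. The coefficient of $y_2$ then shows that $Dg_1=0$. Hence $\ker D\ne F$, and $d=2$.

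*The perturbed value.* For $S=-\epsilon D_1$ with $\epsilon>0$, the constraints are

$$y_j^2\le y_{j+1}\ \ (j<p),\qquad y_p^2\le\epsilon,\qquad s^2\le\epsilon z.$$

The last one can always be met by increasing $z$. Therefore

$$\operatorname{val}(-\epsilon D_1)=\epsilon^{1/2^p}.\tag{2.3}$$

*The gap is zero and $v_{\rm D}$ is unattained.* The perturbed problem is strictly feasible: take $y_1=0$, take $y_2=\dots=y_p$ small and positive, and take $z$ large. Theorem 2.1 gives

$$\epsilon^{1/2^p}=\inf\{\langle C+\epsilon D_1,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\}\ge v_{\rm D}\ge0.$$

Letting $\epsilon\downarrow0$, we get $v_{\rm D}=0$. A dual optimal solution would give a linear bound in (1.1), which (2.3) excludes.

All hypotheses of [2, Theorem 4.10] are therefore satisfied. Its conclusion, $\operatorname{val}(-\epsilon D_1)=O(\epsilon^{1/4})$, fails for every $p\ge3$.

## 3 A technical lemma

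We measure a matrix that is positive definite on a subspace by the ratio $\rho$ of its norm to a lower bound on its quadratic form there. Undoing one step of facial reduction at most squares this ratio, up to a constant factor.

**Lemma 3.1** *Let $D\succeq_V0$ and $V':=\{x\in V:x^TDx=0\}$. There is a constant $c\ge1$, depending only on $D$ and $V$, with the following property. If $\eta>0$, $\rho\ge1$ and*

$$X\succeq_{V'}\eta I,\qquad\|X\|\le\rho\,\eta,$$

*then for some $t\ge0$,*

$$X+tD\succeq_V\frac\eta2I,\qquad\|X+tD\|\le c\rho^2\,\frac\eta2.$$

**Proof.** By scaling we may assume that $\eta=1$. Let $W$ be the orthogonal complement of $V'$ in $V$. Since $D$ is positive definite on $W$, there is $\lambda>0$ with $D\succeq_W\lambda I$.

Write $x\in V$ as $u+w$ with $u\in V'$ and $w\in W$. The vector $u$ lies in the kernel of the form $D$ on $V$, so $x^TDx=w^TDw\ge\lambda\|w\|^2$. Completing the square gives

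$$x^TXx\ \ge\ \|u\|^2-2\rho\|u\|\|w\|-\rho\|w\|^2\ \ge\ \tfrac12\|u\|^2-3\rho^2\|w\|^2.$$

With $t:=4\rho^2/\lambda$ we obtain

$$x^T(X+tD)x\ge\tfrac12\|u\|^2+\rho^2\|w\|^2\ge\tfrac12\|x\|^2.$$

Finally, $\|X+tD\|\le\rho+t\|D\|\le c\rho^2/2$ for $c:=2+8\|D\|/\lambda$. $\square$

## 4 Main results

### 4.1 Case 1: nonzero duality gap

Suppose that (P$_S$) is feasible. The slacks of the problems (P$_{tS}$), $0\le t\le1$, together form a convex set. Let $V_S$ be the range of an element of maximum rank in this set, and define

$$\mathcal X_S:=\{X:\ \mathcal A(X)=b,\ X\succeq_{V_S}0\},\qquad v_S:=\inf_{X\in\mathcal X_S}\langle C,X\rangle.$$

**Theorem 4.1** *Suppose that Assumption 1.1 holds and that (P$_S$) is feasible. Then*

$$v_{\rm P}\le v_S\le v_{\rm D}\qquad\text{and}\qquad\lim_{\epsilon\downarrow0}\operatorname{val}(\epsilon S)=v_S.$$

*If (P$_S$) is strictly feasible, then $v_S=v_{\rm D}$. If in addition $v_{\rm P}<v_{\rm D}\le+\infty$, then (1.2) holds.*

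**Proof.** For $t\in[0,1]$, all slacks of (P$_{tS}$) lie in $\mathcal K(V_S)$. As in (1.1), it follows that

$$\operatorname{val}(tS)\le\langle C-tS,X\rangle\qquad(X\in\mathcal X_S).\tag{4.1}$$

Taking $t=0$ gives $v_{\rm P}\le v_S$. Also $v_S\le v_{\rm D}$, since $\mathcal X_S$ contains the feasible set of (D).

Choose $t^*\in[0,1]$ such that (P$_{t^*S}$) has a slack with range $V_S$. Each $\epsilon\in(0,1)$ is a convex combination of $t^*$ and one of $0,1$, with positive weight on $t^*$. The same combination of slacks is a slack of (P$_{\epsilon S}$) with range $V_S$. By Theorem 2.1,

$$\operatorname{val}(\epsilon S)=\inf_{X\in\mathcal X_S}\big[(1-\epsilon)\langle C,X\rangle+\epsilon\langle C-S,X\rangle\big].$$

If $\mathcal X_S=\emptyset$, then $\operatorname{val}(\epsilon S)=+\infty=v_S$ for all $\epsilon\in(0,1)$. Otherwise (4.1) shows that $\operatorname{val}(S)$ is finite and that

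$$(1-\epsilon)v_S+\epsilon\operatorname{val}(S)\ \le\ \operatorname{val}(\epsilon S)\ \le\ \langle C-\epsilon S,X\rangle\qquad(X\in\mathcal X_S).$$

Letting $\epsilon\downarrow0$ and then taking the infimum over $X$ gives the limit.

If (P$_S$) is strictly feasible, then $V_S=\mathbb R^n$ and $v_S=v_{\rm D}$. Inequality (1.2) follows from the limit when $v_{\rm D}$ is finite, and from the case $\mathcal X_S=\emptyset$ when it is not. $\square$

### 4.2 Case 2(a): (D) satisfies the Slater condition

The next result is the bound of [2, Proposition 4.8], with the same exponent, on the whole unit ball.

**Proposition 4.2** *Suppose that Assumption 1.1 holds and that (D) is strictly feasible. Let $d=\mathrm d(\mathcal A,C)$. Then there is $\kappa>0$ such that*

$$\operatorname{val}(S)\le v_{\rm P}+\kappa\|S\|^{1/2^d}\qquad\text{whenever }\|S\|\le1.$$

**Proof.** Take a reducing sequence $D_1,\dots,D_d$. All slacks of (P) lie in $\mathcal K(V_d)$ and one has range $V_d$, so Theorem 2.1 provides $X_0$ with

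$$\mathcal A(X_0)=b,\qquad\langle C,X_0\rangle=v_{\rm P},\qquad X_0\succeq_{V_d}0.$$

Let $\hat X$ be feasible for (D) with $\hat X\succeq\mu I$ and $\mu>0$, and put $M:=\max\{\|X_0\|,\|\hat X\|\}$. For $\delta\in(0,1]$, the matrix $X:=(1-\delta)X_0+\delta\hat X$ satisfies

$$X\succeq_{V_d}\eta I,\qquad\|X\|\le\rho\,\eta,\qquad\text{where }\eta:=\mu\delta,\quad\rho:=\frac M{\mu\delta}\ge1.$$

Apply Lemma 3.1 with $D_d,D_{d-1},\dots,D_1$ in turn, using one constant $c\ge1$ that is valid for all the steps. Each step passes from $V_j$ to $V_{j-1}$, halves $\eta$ and squares $c\rho$. Since $V_0=\mathbb R^n$, we end with a matrix $X_\delta\succeq0$ such that

$$\|X_\delta\|\le\Big(\frac{cM}{\mu\delta}\Big)^{2^d}\mu\delta=\kappa_1\delta^{1-2^d},\qquad\kappa_1:=\mu\Big(\frac{cM}\mu\Big)^{2^d}.$$

We have added only elements of $\mathcal L^\perp$ to $X$. Hence $X_\delta$ is feasible for (D), and

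$$\langle C,X_\delta\rangle=v_{\rm P}+\kappa_2\delta,\qquad\kappa_2:=\langle C,\hat X\rangle-v_{\rm P}\ge0.$$

By (1.1),

$$\operatorname{val}(S)\le v_{\rm P}+\kappa_2\delta+\kappa_1\delta^{1-2^d}\|S\|.$$

For $S\ne0$, the choice $\delta=\|S\|^{1/2^d}$ gives the result with $\kappa=\kappa_1+\kappa_2$. The case $S=0$ is trivial. $\square$

### 4.3 Case 2(b): (D) need not satisfy the Slater condition

As in [2, Section 4.4], we restrict (D) to its minimal face. Suppose that (D) is feasible, and let $\hat X$ be a feasible point of maximum rank $r$. Let the columns of $Q\in\mathbb R^{n\times r}$ be an orthonormal basis of $\mathcal R(\hat X)$. The *compressed pair* is the primal-dual pair with data $b$ and

$$\bar C:=Q^TCQ,\qquad\bar{\mathcal A}(W):=\mathcal A(QWQ^T).$$

Its primal constraint is $Q^T(C-\mathcal A^*y)Q\succeq0$. Define

$$\bar d:=\mathrm d(\bar{\mathcal A},\bar C),$$

with $\bar d:=0$ if $r=0$. Other choices of $\hat X$ and $Q$ change the compressed data by an orthogonal congruence, so they give the same $\bar d$.

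**Theorem 4.3** *Suppose that (P) and (D) are feasible. Then there is $\kappa>0$ such that*

$$\operatorname{val}(S)\le v_{\rm D}+\kappa\|S\|^{1/2^{\bar d}}\qquad\text{whenever }\|S\|\le1.\tag{4.2}$$

*In particular, (1.3) holds if $v_{\rm P}=v_{\rm D}$. Moreover:*

1. *if $v_{\rm D}$ is unattained, then $1\le\bar d\le n-1$;*
2. *if (D) is strictly feasible, then $\bar d=d$;*
3. *if $d\le1$, then $\bar d\le d$.*

**Proof.** If $r=0$, then $X=0$ is dual optimal, (4.2) follows from (1.1), and there is nothing else to prove. Let $r\ge1$. The map $W\mapsto QWQ^T$ carries the feasible set of the compressed dual onto that of (D) and preserves the objective. Thus the compressed dual has value $v_{\rm D}$ and has the strictly feasible point $Q^T\hat XQ$. Let $\overline{\operatorname{val}}$ be the value function of the compressed primal. Compression preserves matrix inequalities, so $\operatorname{val}(S)\le\overline{\operatorname{val}}(Q^TSQ)$. Together with weak duality, this gives $v_{\rm P}\le\overline{\operatorname{val}}(0)\le v_{\rm D}$. Proposition 4.2 therefore applies to the compressed pair. Since $\|Q^TSQ\|\le\|S\|\le1$, it yields

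$$\operatorname{val}(S)\le\overline{\operatorname{val}}(0)+\kappa\|Q^TSQ\|^{1/2^{\bar d}}\le v_{\rm D}+\kappa\|S\|^{1/2^{\bar d}}.$$

For item 1, note that if $\bar d=0$, then the compressed primal is strictly feasible, and $v_{\rm D}$ is attained by Theorem 2.1. If the only compressed slack is zero, then $\bar C\in\mathcal R(\bar{\mathcal A}^*)$. The dual objective is then constant on the dual feasible set, and again $v_{\rm D}$ is attained. In all other cases, (2.1) gives $1\le\bar d\le r-1$.

For item 2, take $Q=I$.

For item 3, a positive definite slack compresses to a positive definite slack, which settles $d=0$. If $d=1$, there are $D\in\mathcal L^\perp$ with $D\succeq0$ and a slack $Z$ with $\ker Z=\mathcal R(D)$. Since $\hat X+D$ is dual feasible, $\mathcal R(D)\subseteq\mathcal R(Q)$. Thus $D=Q\bar DQ^T$, where $\bar D\succeq0$, $\bar{\mathcal A}(\bar D)=0$ and $\langle\bar C,\bar D\rangle=0$. The compressed slack $Q^TZQ$ has kernel

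$$\{w:\ Qw\in\mathcal R(D)\}=\mathcal R(\bar D),$$

so its range is $\ker\bar D$. Hence $\bar D$ alone is a reducing sequence. $\square$

**Remark 4.4 (The exponent is attained.)** In Example 2.4, a matrix $X\succeq0$ is dual feasible exactly when $\langle X,Z(y,z)\rangle+y_1$ is constant in $(y,z)$. The coefficient of $z$ forces $Xf_0=0$, and

$$\begin{bmatrix}0&0\\0&1\end{bmatrix}\oplus\bigoplus_{j=1}^p\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix}$$

is dual feasible. So compression deletes exactly the row and column of $f_0$. The compressed LMI has a reducing sequence of length $p$, namely $D_1$ followed by

$$g_{j-1}g_{j-1}^T-\tfrac12(f_jg_j^T+g_jf_j^T),\qquad j=p,p-1,\dots,2.$$

Thus $\bar d\le p$, while (2.3) and (4.2) give $\bar d\ge p$. The exponent $1/2^{\bar d}$ is therefore exact in this family. For $p\ge3$ the example also refutes [2, Lemma 4.9], which asserts that $\bar d\le d$ always holds. That lemma is the step at which the proof of [2, Theorem 4.10] fails.

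**Remark 4.5 (The original exponent on bounded sets.)** Under Assumption 1.1 alone, run the construction in Proposition 4.2 from $X=X_0+\delta I$, with $\eta=\delta$ and $\rho=(\|X_0\|+\sqrt n)/\delta$. It produces $X_\delta\succeq0$ in $X_0+\delta I+\mathcal L^\perp$ with $\|X_\delta\|\le\kappa\delta^{1-2^d}$ for a constant $\kappa$. Let $0<\|S\|\le1$, and let $y$ be feasible for (P$_S$). Expanding $\langle X_\delta,C-\mathcal A^*y-S\rangle\ge0$ with $\delta=\|S\|^{1/2^d}$ gives

$$b^Ty-v_{\rm P}\le\big(\kappa+\operatorname{tr}(C-\mathcal A^*y)\big)\|S\|^{1/2^d}.$$

So the exponent of [2] is valid as long as $y$ stays bounded, in agreement with Sturm's error bound. In Example 2.4, the variable $z$ tends to infinity along the perturbed optimal solutions when $p\ge3$.

## 5 Conclusion

For a feasible primal-dual pair with zero duality gap, the Hölder bound on the increase of the optimal value follows from weak duality and the size of nearly optimal dual solutions. That size is controlled by one squaring for each step of facial reduction, provided the steps are counted within the minimal face of the dual. With a nonzero gap, the limiting value along a feasible direction is the dual value over the face generated by the slacks in that direction. Strictly feasible directions recover the whole gap, while other directions may recover only part of it.

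## Appendix A Comparison of the definitions of the degree

This appendix is needed only to compare our statements with those of [2]. In [2, Definitions 2.6 and 2.7], each $D_j$ is chosen in the relative interior of $\mathcal L^\perp\cap\mathcal K(V_{j-1})^*$. The process stops when $\mathcal L$ contains a positive semidefinite matrix with range $V_j$.

The stopping rule agrees with ours. Indeed, let $W=\tau C-\mathcal A^*y\succeq0$ have range $V_j$, and let $Z$ be a slack. For $t>|\tau|$, the matrix $(W+tZ)/(\tau+t)$ is a slack with range $V_j$. Conversely, every slack lies in $\mathcal L$.

The relative interior choice gives a shortest sequence. Let $D'_j$, with subspaces $V'_j$, be any reducing sequence, and suppose that $V_{j-1}\subseteq V'_{j-1}$. Then $D'_j$ lies in $\mathcal L^\perp\cap\mathcal K(V_{j-1})^*$, and so does $D_j-\theta D'_j$ for small $\theta>0$. Hence $0\le\theta\,x^TD'_jx\le x^TD_jx$ on $V_{j-1}$, which gives $V_j\subseteq V'_j$. Since $V_j$ contains the range of every slack, the sequence $D_j$ stops no later than the sequence $D'_j$.

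The two definitions therefore agree, except that [2] assigns degree zero by convention when the only slack is zero. In that case $C\in\mathcal R(\mathcal A^*)$, so every dual feasible point has value $v_{\rm P}$ and (1.1) gives a linear bound. The bounds in Proposition 4.2 and Theorem 4.3 thus hold under either convention.

## References

[1] J.M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83(2):495–530, 1981.

[2] Y.-L. Cheung and H. Wolkowicz. Sensitivity analysis of semidefinite programs without strong duality. Technical report, University of Waterloo, June 2014. Optimization Online, 2014/06/4416.

[3] R.J. Duffin. Infinite programs. In *Linear Inequalities and Related Systems*, pages 157–170. Princeton University Press, 1956.

[4] B.F. Lourenço. Amenable cones: error bounds without constraint qualifications. *Math. Program.*, 186:1–48, 2021.

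[5] B.F. Lourenço, M. Muramatsu, and T. Tsuchiya. Solving SDP completely with an interior point oracle. arXiv:1507.08065, version of November 2015.

[6] M. Nishijima, G. Li, and B.F. Lourenço. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.

[7] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? Optimization Online, 2021/02/8263, 2021.

[8] F. Permenter and P. Parrilo. Partial facial reduction: simplified, equivalent SDPs via approximations of the PSD cone. arXiv:1408.4685, 2014.

[9] M.V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.*, 77(2):129–162, 1997.

[10] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[11] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.

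[12] T. Tsuchiya, B.F. Lourenço, M. Muramatsu, and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, version of May 2021.
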